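# Every Stable Pointwise Loss That Penalizes Non-Preferred Data Can Fail under Gradient Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are often aligned using responses that are individually labeled as preferred or non-preferred. Relative density ratio optimization (RDRO) was designed to make this statistically consistent and also stable, in the sense that its per-sample gradient coefficients are bounded. However, its consistency guarantee concerns a global minimizer. In this paper, we show that the guarantee cannot be extended to gradient training. We study well-specified autoregressive log-linear models that satisfy the mixture assumption of RDRO exactly, and pointwise losses of the sequence-level log-ratio whose derivatives have the usual signs. If such a loss is stable and its gradient flow always converges to the preferred distribution, then it ignores the non-preferred data. For RDRO, one parameter and four responses suffice for failure. On this example, stochastic gradient descent with bounded step sizes needs $\exp(\Omega(B^2))$ steps, where $B$ is the norm of the true parameter, while supervised fine-tuning needs $O(B^2)$. We also determine the exact worst-case approval rate under RDRO gradient flow: for example, it can fall from 50% to about 21.3%, and no further. Finally, we show that one unlabeled on-policy sample per step removes the obstruction.

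## 1 Introduction

Language models can be aligned from inexpensive feedback, in which an annotator marks each response as preferred or non-preferred. The simplest method is supervised fine-tuning (SFT) on the preferred responses. To use the remaining data, many methods add a loss that lowers the probability of each non-preferred response (Ethayarajh et al., 2024; Jung et al., 2024; Le Roux et al., 2025).

Direct density ratio optimization (DDRO) (Higuchi and Suzuki, 2025) gave this approach a statistical foundation. It assumes that the reference policy is a mixture of the preferred and non-preferred distributions, and recovers the preferred one by density ratio estimation. Its gradients can explode, however. RDRO (Takahashi et al., 2026) instead estimates the relative density ratio of Yamada et al. (2013). It thereby bounds every per-sample gradient coefficient while keeping the preferred distribution as the risk minimizer. Its authors conclude that the conflict between stability and consistency is resolved.

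These two properties refer to different objects. Stability describes the gradient iteration, whereas consistency describes a global minimizer that the iteration may never reach. We ask whether both can hold for the iteration. Since neural networks are hard to optimize for unrelated reasons, we use autoregressive log-linear models, for which SFT is a convex problem. We also grant that the model contains the truth and that the mixture assumption is exact.

The answer is negative, and the cause is stability itself. A stable loss barely notices probability that moves onto a rare response. If the path to the truth takes this probability back to a common non-preferred response, the risk rises along the way.

Our results in this setting are as follows:

- We construct a one-parameter loss barrier for RDRO and a broad class of stable losses. It traps stochastic gradient descent (SGD) and large-batch AdamW, unless their step sizes are comparable to the distance to the truth (Theorem 3.1).
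- We prove that a stable pointwise loss whose gradient flow always converges to the truth must ignore the non-preferred data. It must also agree with a multiple of the SFT loss on the whole range of the true ratio (Theorem 3.2).
- We find the exact worst-case factor by which RDRO gradient flow lowers the approval rate (Theorem 3.3).
- We give an update that has bounded coefficients, uses non-preferred data, and provably converges, at the cost of one unlabeled on-policy sample per step (Theorem 3.4).

## 2 Preliminaries

### 2.1 Problem Setup

Fix $\alpha\in(0,1)$. Prompts $x$ are drawn from a distribution on a finite set. The responses $y$ to a prompt are the leaves of a finite token tree of depth at most $H$, and the reference policy $p_{\rm ref}$ gives each of them positive probability. An *autoregressive log-linear model* (see, e.g., Rohatgi et al., 2025) is

$$
p_\theta(y_h\mid x,y_{<h})\propto p_{\rm ref}(y_h\mid x,y_{<h})\exp\langle\theta,\phi(x,y_{\le h})\rangle,\qquad \theta\in\mathbb R^d,\quad\|\phi\|\le1 .
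$$

Write $r_\theta=p_\theta/p_{\rm ref}$ and $T_\theta=\log r_\theta$. Then $T_\theta$ is concave in $\theta$, and $\|\nabla T_\theta\|\le G:=2H$. Training always starts at $\theta=0$, which is the reference policy. For gradient flow, rescaling all features only rescales time, so there we ignore the constraint $\|\phi\|\le1$.

An *instance* is such a model together with a parameter $\theta^*$ for which $p^+:=p_{\theta^*}$ satisfies $r^*:=p^+/p_{\rm ref}\le1/\alpha$. The non-preferred distribution $p^-$ is defined by

$$
p_{\rm ref}=\alpha p^++(1-\alpha)p^- . \tag{1}
$$

Equivalently, the annotator approves a response with probability $\alpha r^*$. The *approval rate* of a policy $p$ is

$$
J(p)=\mathbb E_p[\alpha r^*]=\alpha\,\mathbb E_{p^+}[p/p_{\rm ref}],
$$

so that $J(p_{\rm ref})=\alpha$. All expectations and divergences include the average over prompts.

### 2.2 Relative Density Ratio Optimization and Pointwise Losses

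A *pointwise loss* is a pair of functions $\ell^\pm:\mathbb R\to\mathbb R$ with locally Lipschitz derivatives $c^\pm$ such that

$$
c^-(t)\ge0\ \text{ for all }t,\qquad c^+(t)\le0\ \text{ for }t\le0 .
$$

Thus it never promotes a non-preferred response, and never demotes a preferred response that is already below its reference probability. Its risk is

$$
\mathcal L(\theta)=\mathbb E_{p^+}[\ell^+(T_\theta)]+\mathbb E_{p^-}[\ell^-(T_\theta)] .
$$

A *batch gradient* is obtained by replacing each expectation by a sample mean and differentiating.

We call the loss *stable* if $|c^\pm|\le C$ for some $C$. We call it *active* if $c^-(t_0)>0$ for some $t_0>0$ and $tc^-(t)\to0$ as $t\to-\infty$. The last condition says that the pressure on an already suppressed response fades.

Let $\sigma$ be the sigmoid and $\varphi(t)=\log(1+e^t)$. The RDRO loss is

$$
\ell^+(t)=(1+\alpha)\varphi(t)-t,\qquad \ell^-(t)=(1-\alpha)\varphi(t). \tag{2}
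$$

It is stable and active, and $p^+$ is the unique policy minimizing its risk. The losses of KTO (Ethayarajh et al., 2024) and BCO (Jung et al., 2024) with a fixed reference point are also stable and active, as is that of TOPR (Le Roux et al., 2025). Adding a positive multiple of the SFT loss $(\ell^+,\ell^-)=(-t,0)$ preserves both properties.

RDRO is one member of a family of Bregman losses (Sugiyama et al., 2012). For a strictly convex $f\in C^3(0,\infty)$, and with $r=e^t$, the corresponding member has

$$
c^+(t)=(\alpha r-1)\,rf''(r),\qquad c^-(t)=(1-\alpha)\,r^2f''(r). \tag{3}
$$

## 3 Proposed Construction

We first describe a small model on which stable losses fail. We then use it to analyze training, consistency, and the approval rate.

### 3.1 A Model with Three Stopping Decisions

There is one prompt. At each position $h=1,2,3$, the model stops with probability $s_h$ and otherwise continues. Its four responses $y^1,\dots,y^4$ have probabilities

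$$
s_1,\quad(1-s_1)s_2,\quad(1-s_1)(1-s_2)s_3,\quad(1-s_1)(1-s_2)(1-s_3).
$$

One parameter $\theta$ encourages stopping, at three different speeds. Writing $u=\theta/\Lambda$ and $\operatorname{logit}=\sigma^{-1}$, we set

$$
s_1=\sigma(\operatorname{logit}\alpha+\delta u),\quad s_2=\sigma(\operatorname{logit}q+u),\quad s_3=\sigma(\operatorname{logit}\delta+\Lambda u). \tag{4}
$$

Here $q$ is a constant, $\delta$ is small, and $\Lambda$ is large. The true parameter is large enough that the annotator approves essentially only the shortest response $y^1$.

As $\theta$ grows, three things happen in turn. First, the probability of $y^4$ moves to the rare response $y^3$. A stable loss charges only $O(\delta\log(1/\delta))$ for holding it there. Second, this probability moves to the common response $y^2$, where it is charged again, so the risk rises. Only in the third stage does it move to $y^1$.

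### 3.2 Training Analysis

We consider updates of the form

$$
\mu_k=\beta\mu_{k-1}+(1-\beta)\chi_kg_k,\qquad \theta_{k+1}=(1-\omega_k)\theta_k-\eta_k\mu_k, \tag{5}
$$

where $g_k$ is a batch gradient at $\theta_k$, $\mu_{-1}=0$, $\beta\in[0,1)$, $\chi_k,\omega_k\in[0,1]$, and $\eta_k\in[0,\bar\eta]$. The quantities $\chi_k,\omega_k,\eta_k$ may depend arbitrarily on the data.

In one dimension this includes AdamW with gradient clipping, the optimizer used for RDRO. One can take $\bar\eta$ to be its largest learning rate divided by $(1-\beta)\epsilon_{\rm Adam}$. By *SGD* we mean $\theta_{k+1}=\theta_k-\eta_kg_k$, with deterministic step sizes $\eta_k\in[0,\bar\eta]$ and a fresh batch of any fixed size at each step.

**Theorem 3.1.** *Fix a stable and active pointwise loss and $\varepsilon>0$. There are $c_0,B_0>0$, depending only on the loss, $\alpha$, and $\varepsilon$, with the following property. For every $B\ge B_0$ there are an instance of the form (4) with $\theta^*=B$, and numbers $0<\theta_-<\theta_+<B$ with $\theta_+-\theta_-\ge c_0B$, such that:*

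*(a) $\mathcal L'>0$ on $[\theta_-,\theta_+]$, and $\mathcal L(\theta_+)-\mathcal L(\theta_-)\ge c_0$.*

*(b) $J(p^+)\ge1-\varepsilon$, whereas every $\theta\le\theta_+$ satisfies*
$$
J(p_\theta)\le\alpha+\varepsilon,\qquad \mathbb E_{p^+}[(p_\theta-p^+)^2]\ge(1-\alpha)^2-\varepsilon .
$$

*(c) If $\bar\eta\le c_0B$, then for every $n$, SGD satisfies*
$$
\Pr\Big[\max_{k\le n}\theta_k>\theta_+\Big]\le(n+1)\exp(-c_0B^2/\bar\eta).
$$

*(d) Suppose that (5) uses at most $n$ batches, drawn in advance and reused in any order, each containing at least $m$ i.i.d. samples from each of $p^+$ and $p^-$. If $\bar\eta\le c_0(1-\beta)B$, then with probability at least $1-3ne^{-c_0m}$, no iterate ever exceeds $\theta_+$.*

*Proof sketch.* During the second stage, non-preferred samples of $y^2$ contribute a positive constant to the derivative in $u$. All contributions of the opposite sign total $O(\delta)$. The resulting barrier is too wide to jump, and an exponential drift argument bounds the chance of diffusing across it. Appendix A contains the full proof. ∎

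The squared error in (b) is the one bounded by Takahashi et al. (2026) for the empirical minimizer. By (d) with $n=1$, this error stays bounded away from zero under full-batch training, with probability tending to one as the sample size grows. By (c), the same holds for $n$ steps of SGD whenever $\bar\eta=o(1/\log n)$. All four reference probabilities are independent of $B$, so the exponential bound is not caused by vanishing coverage.

### 3.3 Consistency Analysis

Next, we ask whether another stable loss avoids the problem. Call a pointwise loss *trainable* if, on every instance, the gradient flow of $\mathcal L$ from $\theta=0$ satisfies $p_\theta\to p^+$. This requirement allows unlimited data and unlimited time.

**Theorem 3.2.** *If a pointwise loss is stable and trainable, then for some $\lambda>0$,*
$$
c^-\equiv0\ \text{ on }\mathbb R,\qquad c^+\equiv-\lambda\ \text{ on }(-\infty,\log(1/\alpha)] .
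$$
*This conclusion needs trainability only on instances with $d\le2$ and $H\le3$. Conversely, the SFT loss is stable and trainable, and the unstable loss $\ell^+(t)=\alpha e^t-t$, $\ell^-(t)=(1-\alpha)e^t$ is trainable.*

*Proof sketch.* Instances with two responses force an identity between $c^+$ and $c^-$, which implies the tail condition used in Theorem 3.1. A second parameter then moves the barrier to any log-ratio at which $c^-$ is positive. Appendix B contains the full proof. ∎

Hence any two of stability, trainability, and the use of non-preferred data are attainable, but not all three. By (3), no strictly convex $f\in C^3$ gives a stable and trainable version of RDRO. The unstable loss in the theorem is the member with $f(r)=r\log r$.

### 3.4 Approval Rate Analysis

In Theorem 3.1, training fails to improve the reference policy. With a second parameter, RDRO can make it substantially worse. Let $\rho=\rho(\alpha)$ be the unique solution in $(0,1)$ of

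$$
(1+\rho)^{1+\alpha}=4\rho .
$$

**Theorem 3.3.** *Consider the gradient flow of the RDRO risk from $\theta=0$.*

*(a) On every instance, $J(p_\theta)\ge\alpha\rho$ at all times.*

*(b) For every $\varepsilon>0$ there is an instance with $d=2$, $H=3$, and $J(p^+)\ge1-\varepsilon$, on which $J(p_\theta)\le\alpha\rho+\varepsilon$ at all sufficiently large times.*

*Proof sketch.* The risk never increases, so the loss on preferred data can rise by at most the initial loss on non-preferred data. This gives (a). For (b), the barrier locks the one parameter that leads to the truth. The other parameter then trades almost all of the non-preferred loss for preferred loss. Appendix C contains the full proof. ∎

### 3.5 Comparison of Convergence Rates

Theorem 3.2 concerns losses averaged over the fixed distributions $p^\pm$. It can be circumvented by sampling from the current policy.

Let $\bar r_\theta=\min\{r_\theta,1/\alpha\}$. At each step, draw fresh prompt–response pairs $Z^+\sim p^+$, $Z^-\sim p^-$, and $Z^\circ\sim p_\theta$. The last needs no label. Define

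$$
g=\big[(\alpha\bar r_\theta-1)\nabla T_\theta\big](Z^+)+\big[(1-\alpha)\bar r_\theta\nabla T_\theta\big](Z^-)+\big[(1-\bar r_\theta/r_\theta)\nabla T_\theta\big](Z^\circ). \tag{6}
$$

All three coefficients are at most $1/\alpha$ in absolute value. The third term is the bias correction for truncated importance weights introduced by Wang et al. (2017).

**Theorem 3.4.** *On any instance, let $B\ge\|\theta^*\|$ be positive and let $\Gamma=1-J(p^+)$. Run $\theta_{k+1}=\theta_k-\eta g_k$ with (6) and $\eta=\min\{\alpha/(24G^2),\,(B/G)\sqrt{\alpha/(3\Gamma n)}\}$. The average $\bar\theta$ of $\theta_0,\dots,\theta_{n-1}$ satisfies*
$$
\mathbb E\,\mathrm{KL}(p^+\|p_{\bar\theta})\le\frac{24B^2G^2}{\alpha n}+2BG\sqrt{\frac{3\Gamma}{\alpha n}} .
$$

*Proof sketch.* The mean of (6) is the gradient of the convex SFT risk. Its second moment is controlled by the excess risk and by $\Gamma$. Appendix D contains the full proof. ∎

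The standard guarantee for averaged SGD on the SFT loss is $BG/\sqrt n$. On the instances of Theorem 3.1, both SFT and (6) therefore reach any fixed accuracy in $O(B^2)$ steps, whereas SGD on RDRO with bounded step sizes needs $\exp(\Omega(B^2))$.

The quantity $\Gamma$ measures the overlap of $p^+$ and $p^-$. It is small when their supports are nearly disjoint, which is the regime that motivated RDRO. For $\Gamma=O(1/n)$, the bound in Theorem 3.4 is of order $1/n$.

## 4 Related Work

The closest results are the consistency theorems for DDRO and RDRO (Higuchi and Suzuki, 2025; Takahashi et al., 2026). Negative-aware fine-tuning (Chen et al., 2025) uses the same mixture identity, with a prompt-dependent weight. All of these guarantees describe global minimizers, and our results do not contradict them. Le Roux et al. (2025) stabilize the use of negative examples by truncating their importance weights, and prove that the resulting objective is bounded. Theorem 3.1 shows that this objective still has barriers.

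It is known that preference optimization can move probability onto unintended responses. Razin et al. (2025) analyze this likelihood displacement for pairwise losses. Song et al. (2024) exhibit poor policies with small offline error when coverage fails, and propose unlabeled on-policy samples as a remedy. Our use of rare responses and of on-policy samples builds on these ideas. The failure shown here is of a different kind: the target is covered, the RDRO risk identifies it uniquely, and training still does not reach it. We also identify which stable pointwise losses can avoid the failure.

Auer et al. (1995) showed that a mismatch between a loss and a link function can create many local minima. For linear softmax policies, Chen et al. (2019) and Aouali (2026) contrast difficult expected-reward objectives with tractable surrogates. Nika et al. (2024) give convergence guarantees for gradient descent on the DPO loss with log-linear policies. Our barrier uses the separate normalization of each token. It occurs in the population risk of a well-specified model, including for losses such as (2) that are convex in the log-ratio.

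## 5 Numerical Illustration

The barrier does not require extreme constants. Take $\alpha=1/2$, $\theta^*=10$, and, without normalizing the features,

$$
s_1=\sigma(\theta),\qquad s_2=\sigma(10\theta-\log2),\qquad s_3=\sigma(100\theta-\log99).
$$

Table 1 evaluates the RDRO risk directly from (1) and (2).

**Table 1: Response probabilities and RDRO risk.**

| $\theta$ | $y^1$ | $y^2$ | $y^3$ | $y^4$ | Risk |
|---|---|---|---|---|---|
| 0 (reference) | 0.500 | 0.167 | 0.003 | 0.330 | 1.3863 |
| 0.1 | 0.525 | 0.274 | 0.200 | 0.001 | 1.2045 |
| 0.25 | 0.562 | 0.376 | 0.062 | 0.000 | 1.2197 |
| 10 (truth) | 1.000 | 0.000 | 0.000 | 0.000 | 0.9552 |

The risk is higher at $0.25$ than at $0.1$, so gradient flow never reaches $0.25$. At $\theta=0.1$, the ratio on $y^3$ is about 60, although the true ratio is at most 2.

For the values $\alpha=0.39$ and $\alpha=0.5$ used in the RDRO experiments, the worst-case approval rates $\alpha\rho$ of Theorem 3.3 are about $0.155$ and $0.213$. For $\alpha=0.9$, the worst case is about $0.576$.

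## 6 Conclusion, Limitations, and Future Work

We showed that the conflict between stability and consistency returns when consistency is required of gradient training. On autoregressive log-linear models, a stable pointwise loss can always converge only by discarding the non-preferred data. One on-policy sample per step is enough to use those data with a convergence guarantee.

Our results are worst-case statements, and they do not show how often such barriers arise in large models. They do not cover token-level losses, losses that couple several samples, or exact KL penalties. Theorem 3.1 also excludes step sizes comparable to the distance to the truth. The advantage of (6) over SFT is a comparison of upper bounds, and we have not tested it empirically. It would be useful to find conditions on the features under which RDRO is trainable.

## Appendix A: Proof of Theorem 3.1

We establish two lemmas and then combine them. For use in Appendix B, we add a second parameter $z$ to (4) by setting

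$$
s_1=\sigma(\operatorname{logit}\alpha+z+\delta u).
$$

Theorem 3.1 uses only $z=0$. Let

$$
O_z=\log\frac{1-\sigma(\operatorname{logit}\alpha+z)}{1-\alpha},
$$

which decreases from $0$ to $-\infty$ on $z\ge0$. Write $T_j$ for the log-ratio of $y^j$. For $\Lambda\ge1$ we have $|\partial_\theta T_j|\le3$ and $|\partial_zT_j|\le1$. Hence each coordinate of a population or batch gradient is at most $6C$ in absolute value.

**Lemma A.1.** *Let the loss be stable, with $tc^-(t)\to0$ as $t\to-\infty$. Suppose that $z_0\ge0$, $t_0>O_{z_0}$, and $c^-(t_0)>0$. Put*
$$
q=\tfrac12e^{O_{z_0}-t_0},\qquad u_0=-\operatorname{logit}q>0,\qquad\gamma=c^-(t_0)/4 .
$$
*There are $w\in(0,u_0)$ and $\delta_0\in(0,1)$ such that, for every $\delta\in(0,\delta_0]$ and all sufficiently large $\Lambda$, the following holds. Whenever $|u-u_0|\le w$ and $|z-z_0|\le w$, we have $\partial_u\ell^\pm(T_j)\ge b_j^\pm$, where*
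$$
b^+=(-C\delta,\,-2C,\,-2C,\,0),\qquad b^-=(0,\,\gamma,\,-2C,\,-C\delta).
$$

*Proof.* Differentiation gives

$$
\begin{aligned}
\partial_uT_1&=\delta(1-s_1),&\partial_uT_2&=1-s_2-\delta s_1,\\
\partial_uT_3&=-\delta s_1-s_2+\Lambda(1-s_3),&\partial_uT_4&=-\delta s_1-s_2-\Lambda s_3 .
\end{aligned}
$$

The bounds for $j=1$ follow from $0\le\partial_uT_1\le\delta$ and $c^-\ge0$. The bound $b_2^+$ follows from $|\partial_uT_2|\le1$.

The quantity $c^-(T_2)\partial_uT_2$ is continuous in $(u,z,\delta)$ and does not involve $\Lambda$. At $(u_0,z_0,0)$ we have $s_2=1/2$ and $T_2=t_0$, so it equals $2\gamma$. Choose $w$ and $\delta_0$ so that it stays at least $\gamma$. This gives $b_2^-$.

Now fix $\delta$ and let $\Lambda\to\infty$. The following limits are uniform on the stated region, since there $u\ge u_0-w>0$. First, $\Lambda(1-s_3)\le\Lambda e^{-\Lambda u}/\delta\to0$. Thus $|\partial_uT_3|\le2$ eventually, which gives $b_3^\pm$.

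Second, $T_4+\Lambda u$ stays bounded, and $-(\Lambda+2)\le\partial_uT_4\le0$. Eventually $T_4\le0$, so $c^+(T_4)\partial_uT_4\ge0$. The tail condition gives $(\Lambda+2)c^-(T_4)\to0$, which yields $b_4^-$. ∎

Call a pair of distributions $(P^+,P^-)$ on the four responses *typical* if

$$
P^+(y^1)\ge1-2\delta,\qquad P^-(y^2)\ge q/2,\qquad P^-(y^3)\le2\delta .
$$

From now on let $\delta\le\min\{\delta_0,\,q/4,\,q\gamma/(40C)\}$. Every typical pair then satisfies

$$
\sum_jP^+(y^j)b_j^++\sum_jP^-(y^j)b_j^-\ge\frac{q\gamma}2-10C\delta\ge\frac{q\gamma}4 . \tag{7}
$$

**Lemma A.2.** *There is $K>2u_0$, independent of $\Lambda$, such that the true parameter $(u,z)=(K,z_0)$ defines an instance with $p^+(y^1)\ge1-\delta$ and $r^*(y^j)\le\delta$ for $j\ge2$. The pair $(p^+,p^-)$ is typical. The empirical distributions of at least $m$ i.i.d. samples from each are typical with probability at least $1-3e^{-2m\delta^2}$.*

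*Proof.* Choose $K$ so large that $1-s_1\le\delta\min_jp_{\rm ref}(y^j)$ at the true parameter. This gives the two stated bounds. Also $r^*(y^1)=s_1/\alpha\le1/\alpha$, so we have an instance.

By (1), $p^-(y^2)=q(1-\alpha r^*(y^2))\ge3q/4\ge q/2+\delta$ and $p^-(y^3)\le\delta$. Each condition of typicality therefore holds with slack at least $\delta$. Hoeffding's inequality and a union bound finish the proof. ∎

We now prove the theorem. Since the loss is active, both lemmas apply with $z=z_0=0$. Set $\Lambda=B/K$ and $\theta_\pm=\Lambda(u_0\pm w)$, so that $\theta_+-\theta_-=2wB/K$. Each part below holds once $c_0$ is small enough.

**Part (a).** By Lemma A.1 and (7), $\partial_u\mathcal L\ge q\gamma/4$ for $|u-u_0|\le w$. The risk thus increases by at least $wq\gamma/2$ across the interval.

**Part (b).** We have $J(p^+)\ge p^+(y^1)^2\ge(1-\delta)^2$. If $\theta\le\theta_+$, then $u\le2u_0$, and so $p_\theta(y^1)\le\alpha+\delta u_0/2$. For small $\delta$ it follows that

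$$
J(p_\theta)\le\alpha+\frac{\delta u_0}2+\delta,\qquad \mathbb E_{p^+}[(p_\theta-p^+)^2]\ge(1-\delta)\Big(1-\delta-\alpha-\frac{\delta u_0}2\Big)^2 .
$$

Choose $\delta$ small in terms of $\varepsilon$, before choosing $K$ and $B_0$.

**Part (c).** We use a drift argument in the style of Hajek (1982). Take $c_0\le w/(6CK)$, so that one step changes $u$ by at most $w$. Put

$$
a_0=\frac{q\gamma}{32C^2},\qquad\lambda=\frac{a_0\Lambda^2}{\bar\eta},\qquad V_k=e^{\lambda(\theta_k/\Lambda-u_0)} .
$$

If $\theta_k<\theta_-$, then $V_{k+1}\le1$.

If $\theta_k\in[\theta_-,\theta_+]$, then $\Lambda g_k\ge X_k$, where $X_k$ is the left side of (7) for the current batch. We have $|X_k|\le4C$ and, conditionally on the past, $\mathbb EX_k\ge q\gamma/4$. With $a=\lambda\eta_k/\Lambda^2\in[0,a_0]$, Hoeffding's lemma gives

$$
\mathbb E[V_{k+1}\mid\text{past}]\le V_k\,\mathbb Ee^{-aX_k}\le V_k\exp(-aq\gamma/4+8C^2a^2)\le V_k .
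$$

Let $k^*$ be the first index with $\theta_{k^*}>\theta_+$. Since $V_0\le1$, the two cases give $\mathbb EV_{\min\{n,k^*\}}\le n+1$. Markov's inequality yields

$$
\Pr[k^*\le n]\le(n+1)e^{-\lambda w}=(n+1)\exp\Big(-\frac{a_0w}{K^2}\cdot\frac{B^2}{\bar\eta}\Big).
$$

**Part (d).** By Lemma A.2, all $n$ batches are typical with probability at least $1-3ne^{-2m\delta^2}$. On this event, $g_k\ge0$ whenever $\theta_k\in[\theta_-,\theta_+]$.

Suppose that some iterate exceeds $\theta_+$, first at index $k^*$. Let $j<k^*$ be the last index before it with $\theta_j<\theta_-$. We always have $|\mu_j|\le6C$, and $g_k\ge0$ for $j<k<k^*$. Hence $\mu_k\ge-6C\beta^{k-j}$ for $j\le k<k^*$. Moreover, $(1-\omega_j)\theta_j\le\theta_-$, and weight decay cannot increase the later iterates, which are positive. Therefore

$$
\theta_{k^*}\le\theta_-+\frac{6C\bar\eta}{1-\beta}\le\theta_-+w\Lambda<\theta_+,
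$$

a contradiction. ∎

## Appendix B: Proof of Theorem 3.2

In the next two lemmas, the loss is stable and trainable. Both use a *two-response model*: one prompt and two single-token responses, with features $1$ and $0$. We call its parameter $z$ and write $P(z)$ for the probability of the first response.

**Lemma B.1.** *The function*
$$
Q(t)=c^+(t)+\frac{e^{-t}-\alpha}{1-\alpha}\,c^-(t)
$$
*is constant on $(-\infty,\log(1/\alpha)]$. In particular, $c^-(t)=O(e^t)$ as $t\to-\infty$.*

*Proof.* Given $t_2<0<t_1\le\log(1/\alpha)$, choose reference probabilities $\pi_1,\pi_2$ with $\pi_1e^{t_1}+\pi_2e^{t_2}=1$. Then $z^*=t_1-t_2$ defines an instance whose true log-ratios are $t_1$ and $t_2$. By (1), $p^-/p^+=(e^{-t_i}-\alpha)/(1-\alpha)$ on response $i$. Hence

$$
\mathcal L'(z^*)=P(z^*)(1-P(z^*))\,[Q(t_1)-Q(t_2)] . \tag{8}
$$

Trainability implies that the flow converges to $z^*$, so $\mathcal L'(z^*)=0$ and $Q(t_1)=Q(t_2)$. Continuity handles $t=0$. The last claim follows by solving for $c^-$ and using $|c^+|\le C$. ∎

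**Lemma B.2.** *Take the two-response model with $P(0)=\alpha$ and any true parameter $z^*>0$. Its risk $\mathcal A_{z^*}$ has negative derivative on $[0,z^*)$ and positive derivative on $(z^*,\infty)$.*

*Proof.* Every $z^*\ge0$ defines an instance. For fixed $z\ge0$, the derivative $\mathcal A_{z^*}'(z)$ is an affine function of $P(z^*)$. It vanishes at $z^*=z$ by (8), which also holds when $t_1=t_2=0$. Hence

$$
\mathcal A'_{z^*}(z)=(P(z)-P(z^*))\,W(z),
$$

where $W$ does not depend on $z^*$. A one-dimensional gradient flow from $0$ can converge to $z^*$ only if the derivative is negative throughout $[0,z^*)$. Since $z^*$ is arbitrary, $W>0$ on $[0,\infty)$. ∎

We now prove the theorem. Suppose that $c^-(t_0)>0$ for some $t_0\in\mathbb R$. Choose $z_0>0$ with $O_{z_0}<t_0$. By Lemma B.1, the tail condition holds, so Lemmas A.1 and A.2 apply. We may take $w<z_0$.

Form an instance with two prompts and parameters $(\theta,z)$. With probability $\pi$ the prompt is that of Appendix A. Otherwise it is that of Lemma B.2, which depends only on $z$. The true parameter is $(K\Lambda,z_0)$.

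By Lemma B.2, there is $\nu>0$ such that $\mathcal A_{z_0}'\le-2\nu$ on $[0,z_0-w]$ and $\mathcal A_{z_0}'(z_0+w)\ge2\nu$. The first prompt contributes at most $6C\pi$ to each coordinate of the gradient. For small $\pi$, therefore, $\dot z\ge\nu$ on $[0,z_0-w]$, and $\dot z\le-\nu$ at $z_0+w$. So $z$ enters $[z_0-w,z_0+w]$ by time $z_0/\nu$ and never leaves.

Until then, $\theta\le6C\pi z_0/\nu$, which is below $\Lambda u_0$ for small $\pi$. Afterwards, Lemma A.1 and (7) give $\dot\theta<0$ whenever $\theta=\Lambda u_0$. Thus $s_2\le1/2$ forever, whereas $s_2>1/2$ under $p^+$. This contradicts trainability.

We conclude that $c^-\equiv0$. Lemma B.1 then gives $c^+\equiv-\lambda$ on $(-\infty,\log(1/\alpha)]$. The sign condition gives $\lambda\ge0$, and $\lambda=0$ is impossible because the flow would never move.

For the converse, note that $\mathbb E_{p_{\rm ref}}[e^{T_\theta}]=1$. By (1), both stated losses have risk $\mathrm{KL}(p^+\|p_\theta)$ plus a constant. This function is convex in $\theta$, so along its gradient flow it is at most $\|\theta^*\|^2/(2\tau)$ at time $\tau$. ∎

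## Appendix C: Proof of Theorem 3.3

Throughout, $\ell^\pm$ is the RDRO loss (2). The function $\ell^+$ is convex, and on $(-\infty,0]$ it decreases strictly from $\infty$ to $(1+\alpha)\log2$. The equation for $\rho$ reads $\ell^+(\log\rho)=2\log2$, so it has exactly one solution in $(0,1)$.

**Part (a).** Along the flow, $\mathcal L(\theta)\le\mathcal L(0)=2\log2$. Since $\ell^-\ge0$, Jensen's inequality gives $\ell^+(\mathbb E_{p^+}T_\theta)\le2\log2$, and hence $\mathbb E_{p^+}T_\theta\ge\log\rho$. Applying it again, $J(p_\theta)=\alpha\,\mathbb E_{p^+}e^{T_\theta}\ge\alpha\rho$.

**Part (b).** Define $F^\pm(v)=\ell^\pm(-\varphi(v))$. These are the losses on a response that has lost a fraction $\sigma(v)$ of its probability. Define $v_\rho$ by $\sigma(-v_\rho)=\rho$.

**Lemma C.1.** *For every $\bar v<v_\rho$, there are finitely many weights $w_j>0$ summing to one, slopes $k_j\ge1/2$, and centers $v_j$, such that*
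$$
F(v)=F^+(v)+\sum_jw_jF^-(k_j(v-v_j))
$$
*satisfies $F'\le0$ on $(-\infty,\bar v]$.*

*Proof.* Put $\Delta=(1-\alpha)\log2$. We have $0<(F^+)'(v)\le\sigma(v)$, and the integral of $(F^+)'$ over $(-\infty,v_\rho]$ equals $\Delta$. The function

$$
\psi(v)=-\frac{(F^-)'(v)}\Delta=\frac{(1-\alpha)\sigma(v)}{\Delta(2+e^v)}
$$

is a positive, bounded, Lipschitz probability density.

Fix $v'\in(\bar v,v_\rho)$. Let $\mathfrak m$ be the measure with density $(F^+)'/\Delta$ on $(-\infty,v']$. Its total mass is $1-w_0$ for some $w_0>0$. Take a first component with weight $w_0$, slope $1/2$, and center $0$.

For $v\le0$, this component contributes at most $-w_0(1-\alpha)e^{v/2}/12$ to $F'$. It therefore outweighs $(F^+)'(v)\le e^v$ on $(-\infty,-A]$ for some large $A$. On $[-A,\bar v]$, it contributes at most $-\nu$ for some $\nu>0$.

The density of $\mathfrak m$ is bounded, and it is continuous near $[-A,\bar v]$. Hence, as $k\to\infty$,

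$$
\Delta\int k\,\psi(k(v-a))\,\mathfrak m(da)\to(F^+)'(v)
$$

uniformly on $[-A,\bar v]$. Fix $k\ge1$ for which the error is at most $\nu/2$.

The integrand is bounded and Lipschitz in $a$, uniformly in $v$. We can therefore replace $\mathfrak m$ by a finitely supported measure of the same mass, with an additional error of at most $\nu/2$. Use its atoms and weights for the remaining components, all with slope $k$. Then $F'\le0$ on $[-A,\bar v]$. These components are decreasing, so the inequality on $(-\infty,-A]$ is preserved. ∎

We build an instance with parameters $(\theta,\xi)$ and three prompts. Each prompt has a distinguished response $y^\star$ of reference probability exactly $\alpha$.

We first use *idealized* data distributions, in which $p^+$ is the point mass on $y^\star$ and $p^-=p_{\rm ref}(\cdot\mid y\ne y^\star)$. We then perturb the construction into a genuine instance. The constants are chosen in the order $\bar v,\pi,D,\kappa,\theta^*$.

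**Main prompt (probability $1-2\pi$).** Put $v=\xi-D$. The first token is *left* with probability $\alpha/\sigma(D)$, and *right* otherwise. After *left*, the model emits an exit token with probability $\sigma(v)$, and an ordinary token otherwise. After *right*, it emits an index $j$ with probability $w_j$. It then emits an exit token with probability $\sigma(k_j(v-v_j))$, and an ordinary token otherwise. The response $y^\star$ is (*left*, ordinary).

At $\xi=0$, the responses ending in an exit token have total probability $O(e^{-D/2})$. The response (*right*, $j$, ordinary) has $p^-$-probability $w_j+O(e^{-D/2})$. The log-ratios of $y^\star$ and of this response are $-\varphi(v)$ and $-\varphi(k_j(v-v_j))$, up to additive constants of size $O(e^{-D/2})$. The coefficients $c^\pm$ are bounded and Lipschitz, and $\partial_\xi T$ is bounded independently of $D$. Hence the idealized risk $\mathcal M$ of this prompt satisfies

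$$
\mathcal M'(\xi)=F'(\xi-D)+O(e^{-D/2})\quad\text{uniformly in }\xi .
$$

**Driving prompt (probability $\pi$).** There are two single-token responses, and $y^\star$ has probability $\sigma(\operatorname{logit}\alpha+\xi/D)$. As a function of $\xi/D$, the idealized risk $\mathcal N$ has a continuous and strictly negative derivative, because $c^+\le0$ up to $\log(1/\alpha)$ and $c^->0$. Thus $\mathcal N'\le-\nu_1/D$ on $[0,2D]$, for some $\nu_1>0$ independent of $D$.

**Locking prompt (probability $\pi$).** Use the model (4), with constants fixed as in Appendix A for $z=0$, and put $\theta_{\rm b}=\Lambda u_0$ and $y^\star=y^1$. The idealized pair is typical, so its risk $\mathcal R$ satisfies $\mathcal R'(\theta_{\rm b})>0$. At $\theta=0$ we have $\mathbb E_{p_{\rm ref}}\partial_\theta T=0$, which gives

$$
\mathcal R'(0)=\Big[c^+(0)-\frac\alpha{1-\alpha}c^-(0)\Big]\partial_\theta T_1=-\tfrac12\partial_\theta T_1<0 .
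$$

The total idealized risk is $\mathcal L_0=(1-2\pi)\mathcal M(\xi)+\pi\mathcal N(\xi)+\pi\mathcal R(\theta)$. For large $D$, we have $0<D+\bar v\le2D$, and $\pi\nu_1/D$ exceeds the error $O(e^{-D/2})$. Fix such a $D$. By Lemma C.1, there is $\nu_2>0$ with

$$
\partial_\theta\mathcal L_0\le-\nu_2\ \text{ at }\theta=0,\qquad\partial_\theta\mathcal L_0\ge\nu_2\ \text{ at }\theta=\theta_{\rm b},\qquad\partial_\xi\mathcal L_0\le-\nu_2\ \text{ for }0\le\xi\le D+\bar v. \tag{9}
$$

**Passing to a genuine instance.** On the main and driving prompts, add $\kappa\theta$ to the logit of every token of $y^\star$, where $\kappa>0$. On the strip $S=[0,\theta_{\rm b}]\times\mathbb R$, this changes every log-ratio and its gradient by $O(\kappa)$, uniformly.

Let the true parameter be $(\theta^*,0)$. As $\theta^*\to\infty$, the distributions $p^\pm$ tend to the idealized ones on all three prompts. Moreover, $r^*(y^\star)\le1/\alpha$, and $r^*\to0$ on all other responses. For large $\theta^*$ we thus have an instance with $J(p^+)\ge1-\varepsilon$.

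Taking $\kappa$ small and then $\theta^*$ large ensures that $\|\nabla\mathcal L-\nabla\mathcal L_0\|\le\nu_2/2$ on $S$. By (9), the flow stays in $S$. Also by (9), $\xi$ reaches $D+\bar v$ in finite time and never falls below it again. From then on,

$$
J\le2\pi+\frac{\alpha\,\sigma(-\bar v)}{\sigma(D)}+O(\kappa)+\max_{x,\;y\ne y^\star}\alpha r^*(y\mid x).
$$

With the constants chosen in the stated order, the right side is at most $\alpha\rho+\varepsilon$. ∎

## Appendix D: Proof of Theorem 3.4

Write $\mathcal K(\theta)=\mathrm{KL}(p^+\|p_\theta)$. This function is convex and vanishes at $\theta^*$.

**Lemma D.1.** *The vector (6) satisfies $\mathbb Eg=\nabla\mathcal K(\theta)$ and $\mathbb E\|g\|^2\le3G^2(8\mathcal K(\theta)+\Gamma)/\alpha$.*

*Proof.* We omit the subscript $\theta$. By (1),

$$
\mathbb Eg=-\mathbb E_{p^+}[\nabla T]+\mathbb E_{p_{\rm ref}}[\bar r\,\nabla T]+\mathbb E_{p_{\rm ref}}[(r-\bar r)\nabla T].
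$$

The last two terms sum to $\mathbb E_{p_\theta}\nabla T=0$, and the first is $\nabla\mathcal K$.

Let $\mathcal D=\mathbb E_{p_{\rm ref}}(\sqrt r-\sqrt{r^*})^2$. The standard comparison of the Hellinger distance with the KL divergence gives $\mathcal D\le\mathcal K$. Put $a=\alpha\bar r$ and $a^*=\alpha r^*$, both of which lie in $[0,1]$. The second moments of the first two coefficients in (6) sum to at most

$$
\alpha^{-2}\,\mathbb E_{p_{\rm ref}}\big[a^*(1-a)^2+(1-a^*)a^2\big]=\alpha^{-2}\,\mathbb E_{p_{\rm ref}}\big[(a-a^*)^2+a^*(1-a^*)\big]\le\frac{4\mathcal D+\Gamma}\alpha .
$$

Here we used $(a-a^*)^2\le4(\sqrt a-\sqrt{a^*})^2\le4\alpha(\sqrt r-\sqrt{r^*})^2$ and $\mathbb E_{p_{\rm ref}}[a^*(1-a^*)]=\alpha\Gamma$.

The third coefficient has second moment $\mathbb E_{p_{\rm ref}}[(r-\bar r)^2/r]$. The integrand vanishes unless $r>1/\alpha\ge r^*$. In that case it is at most $(r-r^*)^2/r\le4(\sqrt r-\sqrt{r^*})^2$, so this moment is at most $4\mathcal D$.

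The claim follows because $\|\nabla T\|\le G$ and the squared norm of a sum of three vectors is at most three times the sum of their squared norms. ∎

The rest follows the self-bounding argument of Srebro et al. (2010). By convexity, Lemma D.1, and $\eta\le\alpha/(24G^2)$,

$$
\mathbb E\|\theta_{k+1}-\theta^*\|^2\le\mathbb E\|\theta_k-\theta^*\|^2-\eta\,\mathbb E\mathcal K(\theta_k)+\frac{3\eta^2G^2\Gamma}\alpha .
$$

Summing over $k<n$ and applying Jensen's inequality, we obtain

$$
\mathbb E\mathcal K(\bar\theta)\le\frac{B^2}{\eta n}+\frac{3\eta G^2\Gamma}\alpha .
$$

Substituting the stated value of $\eta$ proves the theorem. ∎
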